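\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Game Stationarity under Inverse-H\"older Regularity:\\ Near-Optimal Rates and a Sharp Threshold at Exponent One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

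\begin{document}
\maketitle

\begin{abstract}
Dong, Yao and Zhang showed that a gap penalty method finds an $\epsilon$-game-stationary point of a smooth nonconvex--nonconcave minimax problem with $\widetilde O(\epsilon^{-2})$ gradients, provided that the max-player gradient is locally inverse-Lipschitz along proximal steps. We determine how far the exponent in this condition can be lowered, and at what cost. We replace it by an inverse-H\"older condition of exponent $\theta$, keep the compactness assumption on a penalty sublevel set, and start from a max-player stationary point with a bounded initial penalty gap. For every $\theta\in(\frac12,1)$, the dimension-free first-order complexity is $\widetilde\Theta(\epsilon^{-(1+\theta)/(2\theta-1)})$. The penalty method attains this rate with an accuracy-dependent penalty parameter, and the lower bound applies to all randomized algorithms. For $\theta\le\frac12$, no dimension-free bound exists, even at a fixed accuracy and on instances that have an exact stationary point. The hard instances satisfy the regularity condition on a band whose width does not depend on $\epsilon$. Like the quadratic test problems of Dong, Yao and Zhang, they are unbounded above in the maximization variable.
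\end{abstract}

\section{Introduction}

Adversarial training, robust learning and two-player games lead to problems of the form
\begin{equation}
\min_{x\in\R^d}\max_{y\in\R^m}F(x,y),
\label{eq:minimax}
\end{equation}
where $F$ is smooth, but need not be convex in $x$ or concave in $y$. A common goal in this regime is an \emph{$\epsilon$-game-stationary point}, that is, a pair with
\begin{equation}
\norm{\nabla_xF(x,y)}+\norm{\nabla_yF(x,y)}\le\epsilon .
\label{eq:gs}
\end{equation}

Dong, Yao and Zhang \cite{DYZ} recently gave a condition under which \eqref{eq:gs} can be reached at the rate of gradient descent, although the inner stationary points may be saddles or minima. Let $w=w(x,y)$ be the proximal ascent step from $y$. Their condition is the case $\theta=1$ of
\begin{equation}
\norm{w-y}\le\kappa\,\norm{\nabla_yF(x,w)-\nabla_yF(x,y)}^{\theta},
\label{eq:holder}
\end{equation}
required only where $\nabla_yF$ is small. It holds when the inner stationary points are nondegenerate, but it already fails at a monkey saddle, where the best exponent is $\theta=\frac23$. It is therefore natural to ask what remains of the theory for $\theta<1$.

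\subsection{Literature review}

Many dimension-free guarantees for \eqref{eq:minimax} bound the inner optimality gap by a power of $\norm{\nabla_yF}$, through a Polyak--\L{}ojasiewicz (PL) inequality \cite{Yang} or a Kurdyka--\L{}ojasiewicz inequality \cite{LZS}. Pan and Li \cite{PanLi} proved a matching deterministic lower bound for stationarity of the value function in the PL case. In these classes every inner stationary point is a global maximizer. Condition \eqref{eq:holder} makes no reference to the inner optimal value, and the results just mentioned do not determine its complexity.

For minimization, Carmon, Duchi, Hinder and Sidford \cite{CDHS} proved the $\Omega(\epsilon^{-2})$ lower bound for stationarity. Tight bounds under PL and \L{}ojasiewicz inequalities are due to Yue, Fang and Lin \cite{YFL} and to Masiha, Kiyavash and Thiran \cite{MKT}. Kornowski \cite{Kor} proved a tight lower bound for Goldstein stationarity of Lipschitz functions. Su, Zhang and Zhao \cite{SZZ} use a merit function built from Moreau envelopes to find the critical point of a function with a bi-Lipschitz gradient.

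At the other extreme, min-max stationarity over a box requires exponentially many queries when no regularity is assumed \cite{BCCH}. We know of no bounds for the scale \eqref{eq:holder} with $\theta<1$. This leaves the following question:
\begin{center}
\emph{For which exponents $\theta$ does \eqref{eq:holder} give a dimension-free guarantee\\ for game stationarity, and what is the optimal rate?}
\end{center}
We answer the first part exactly and the second up to logarithmic factors.

\subsection{Our contributions}

All results concern $L$-smooth objectives with a compact penalty sublevel set. The algorithm starts at a max-player stationary point whose penalty gap is at most $\Delta$. As in the experiments of \cite{DYZ}, the inner supremum may be infinite; see Remark~\ref{rem:start}.

\paragraph{The optimal rate above one half.}
For $\theta\in(\frac12,1)$ and small $\epsilon$, the complexity is
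\begin{equation}
\widetilde\Theta\Bigl(K_\epsilon^3\,\frac{L\Delta}{\epsilon^2}\Bigr),
\qquad
K_\epsilon:=\Bigl(\frac{L\kappa}{\epsilon^{1-\theta}}\Bigr)^{1/(2\theta-1)},
\label{eq:rate}
\end{equation}
where the hidden factors depend on $\theta$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The exponent of $1/\epsilon$ is $(1+\theta)/(2\theta-1)$. The upper bound is a short extension of the argument in \cite{DYZ}. Our main contribution is the lower bound, which shows that no randomized method improves on their penalty method by more than logarithmic factors anywhere in this range.

\paragraph{Impossibility at one half.}
For $\theta\le\frac12$, no number of queries that is independent of the dimension suffices, even at a fixed accuracy (Theorem~\ref{thm:threshold}). Condition \eqref{eq:holder} is a \L{}ojasiewicz inequality with exponent $1/(2\theta)$ for the stationarity gap. The tractable range thus corresponds exactly to \L{}ojasiewicz exponents below one.

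\paragraph{Our construction.}
Both lower bounds come from one family of instances (Theorem~\ref{thm:family}). The min-player has to follow a long chain, and each of a constant fraction of its steps requires the max-player to traverse a further chain. The difficulty is that an algorithm may leave the inner problem unsolved, because the resulting residual is far below $\epsilon$. We arrange that it then faces a Brouwer fixed-point problem that takes equally long. The robust zero-chain and random rotation arguments are those of \cite{CDHS,WS}. Nesting a dual chain inside a primal chain follows \cite{LTZJ,ZYGKH}. Our Brouwer field is a coordinatewise variant of the path construction of Hirsch, Papadimitriou and Vavasis \cite{HPV}.

\section{Setup and inverse-H\"older regularity}

Norms are Euclidean or operator norms, and $z=(x,y)$.

\begin{assumption}[Smoothness]\label{ass:smooth}
The gradient of $F:\R^d\times\R^m\to\R$ is $L$-Lipschitz.
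\end{assumption}

We use the proximal point, gap and penalty of \cite{DYZ}, with proximal parameter $2L$:
\begin{gather*}
w(x,y):=\arg\max_{y'}\bigl\{F(x,y')-L\norm{y'-y}^2\bigr\},\\
\G(x,y):=F(x,w)-L\norm{w-y}^2-F(x,y),\qquad P_\rho:=F+\rho\,\G .
\end{gather*}
We also write $\Delta_y:=\nabla_yF(x,w)-\nabla_yF(x,y)$.

\begin{lemma}[{\cite[Lemma 2.1]{DYZ}}]\label{lem:gap}
Under Assumption~\ref{ass:smooth}:
\begin{enumerate}[label=(\roman*)]
\item $\nabla_yF(x,w)=2L(w-y)$, and hence $\norm{\nabla_yF(x,y)}\le3L\norm{w-y}$;
\item $\G\ge\frac L2\norm{w-y}^2$ and $\frac1{6L}\norm{\nabla_yF}^2\le\G\le\frac1{2L}\norm{\nabla_yF}^2$;
\item $\nabla\G(x,y)=\nabla F(x,w)-\nabla F(x,y)$, and $\nabla P_\rho$ is $5\rho L$-Lipschitz for $\rho\ge1$.
\end{enumerate}
\end{lemma}

\begin{assumption}[Compact sublevel set and initial point]\label{ass:level}
For some $\rho_c\ge1$ and $C_0\in\R$, the set $\K:=\{P_{\rho_c}\le C_0\}$ is compact and $C_0-\inf P_{\rho_c}\le\Delta$. The algorithm is given a point $z^0$ with $\nabla_yF(z^0)=0$ and $F(z^0)\le C_0$.
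\end{assumption}

\begin{assumption}[Local inverse-H\"older regularity]\label{ass:holder}
There are $\theta\in(0,1]$ and $\kappa,\eta>0$ such that $\norm{w-y}\le\kappa\norm{\Delta_y}^\theta$ for every $(x,y)\in\K$ with $\norm{\nabla_yF(x,w)}\le\eta$.
\end{assumption}

By Lemma~\ref{lem:gap}(i), the case $\theta=1$ is Assumption~3 of \cite{DYZ}, up to the choice of $\eta$.

\begin{remark}[The level $C_0$]\label{rem:start}
In \cite{DYZ} the level is chosen with $C_0\ge\max_yF(x^0,y)+1$. This serves only to produce a point with $P_\rho(z^0)\le C_0$ by gradient ascent, and our upper bound holds from any such point. In our hard instances $C_0=F(z^0)$ and $\sup_yF(x^0,y)=+\infty$. We make no lower-bound claim for the smaller class in which $C_0$ also bounds the inner maximum.
\end{remark}

Since $\Delta_y=\nabla_y\G$ and $\G$ is comparable to $L\norm{w-y}^2$, Assumption~\ref{ass:holder} says that $\norm{\nabla_y\G}\ge c\,\G^{1/(2\theta)}$ wherever $\G$ is small on $\K$. This gives a sufficient condition that allows degenerate Hessians.

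\begin{proposition}\label{prop:analytic}
Let $F(x,y)=f_1(x)+f_2(y-Ax)$, where $A$ is a matrix and $f_2$ is real analytic. If Assumptions~\ref{ass:smooth} and~\ref{ass:level} hold, then Assumption~\ref{ass:holder} holds for some $\theta>\frac12$.
\end{proposition}

\begin{proof}
We have $\G(x,y)=\G_0(y-Ax)$, and $\G_0$ is analytic by the implicit function theorem. The \L{}ojasiewicz gradient inequality \cite{Loj} gives $\norm{\nabla\G_0}\ge c\,\G_0^{\sigma}$ near each zero of $\G_0$, for some $c>0$ and $\sigma\in[\frac12,1)$. By compactness, one pair $(c,\sigma)$ works at all points of $\K$ where $\G$ is small enough. Take $\theta=1/(2\sigma)$.
\end{proof}

\begin{example}
Suppose that $f_2(y)=\frac1k\operatorname{Re}(y_1+\mathrm iy_2)^k$ near $0$, with $k\ge3$. Its gradient has norm $\norm y^{k-1}$, and both singular values of its Hessian equal $(k-1)\norm y^{k-2}$. For $x=0$ and $y\to0$, it follows that $\norm{w-y}\asymp\norm y^{k-1}$ and $\norm{\Delta_y}\asymp\norm y^{2k-3}$. The best local exponent is $\theta=(k-1)/(2k-3)$, for which the worst-case rate \eqref{eq:rate} is $\epsilon^{-(3k-4)}$.
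\end{example}

An algorithm adaptively queries $(F(z),\nabla F(z))$ and may be randomized. For given $(\theta,L,\kappa,\eta,\Delta,\rho_c)$, let $\Comp(\epsilon)\in\mathbb N\cup\{\infty\}$ be the least number of queries with which some algorithm returns a point satisfying \eqref{eq:gs} with probability at least $\frac12$, on every instance of Assumptions~\ref{ass:smooth}--\ref{ass:holder} in every dimension.

\section{Stationarity transfer and oracle complexity}

\subsection{Approximate stationarity transfer}

For $\theta>\frac12$, with $K_\epsilon$ as in \eqref{eq:rate}, set
\[
\bar\rho:=\max\Bigl\{2,\ \rho_c+\frac{8L\Delta}{\eta^2},\ 5^{1/(2\theta-1)}K_\epsilon\Bigr\}.
\]
Unlike the threshold in \cite[Theorem 3.1]{DYZ}, this one grows as $\epsilon\to0$ when $\theta<1$.

\begin{theorem}\label{thm:transfer}
Let Assumptions~\ref{ass:smooth}--\ref{ass:holder} hold with $\theta>\frac12$, and let $\rho\ge\bar\rho$. If $P_\rho(z)\le C_0$ and $\norm{\nabla P_\rho(z)}\le\epsilon/(4\rho)$, then $z$ satisfies \eqref{eq:gs}.
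\end{theorem}

\subsection{Inexact gradient descent on the penalty objective}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:smooth}--\ref{ass:holder} hold with $\theta>\frac12$. Inexact gradient descent on $P_{\bar\rho}$ finds a point satisfying \eqref{eq:gs} with
\[
O\Bigl(\Bigl(1+\bar\rho^{\,3}\frac{L\Delta}{\epsilon^2}\Bigr)\log\Bigl(2+\frac{\bar\rho\,\eta}{\epsilon}\Bigr)\Bigr)
\]
gradient evaluations. For $\theta<1$ and small $\epsilon$, this is $\widetilde O(K_\epsilon^3L\Delta/\epsilon^2)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\theta\in(\frac12,1]$, $\rho_c\ge60$ and $\eta^{1-\theta}\le cL\kappa$, and put $\Lg:=\log_2^C(4+K_\epsilon L\Delta/\epsilon^2)$. If $L\kappa\ge\Lg\epsilon^{1-\theta}$ and $L\Delta\ge20\Lg^2\epsilon^2$, then
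\[
\Comp(\epsilon)\ \ge\ \frac{1}{10\,\Lg^{2+3/(2\theta-1)}}\;K_\epsilon^3\,\frac{L\Delta}{\epsilon^2}.
\]
\end{theorem}

For $\theta<1$, the last two hypotheses hold for all small $\epsilon$. The restriction on $\eta$ loses only a constant factor in $\eta^{1-\theta}$. Indeed, $\norm{\Delta_y}\le L\norm{w-y}$, so \eqref{eq:holder} can hold only at points with $\norm{\nabla_yF(x,w)}^{1-\theta}\le2L\kappa$.

\begin{theorem}\label{thm:threshold}
There is an absolute constant $c>0$ with the following property. If $\theta\in(0,\frac12]$, $\rho_c\ge60$, $\max\{\eta,\epsilon\}^{1-\theta}\le cL\kappa$ and $\epsilon^2\le cL\Delta$, then $\Comp(\epsilon)=\infty$. This remains true for the instances that have an exact game-stationary point.
\end{theorem}

Both theorems follow by rescaling the family below; see Appendix~\ref{app:scaling}.

\section{A family of hard instances}

\begin{theorem}\label{thm:family}
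There are absolute constants $c\in(0,1]$ and $C\ge1$ such that, for every integer $n\ge2$ and every $r\in(0,1]$, there is a random function $F$ on a fixed Euclidean space with the following properties. Every realization satisfies Assumption~\ref{ass:smooth} with $L=5$, as well as (i) and (ii).
\begin{enumerate}[label=(\roman*)]
\item $\nabla_yF(0)=0$, the function $P_{60}$ is coercive, $F(0)-\inf P_{60}\le\max\{1,2^nr\}$, and $\nabla F$ has a zero.
\item At every $(x,y)$, with $g:=\norm{\nabla_yF(x,w)}$,
\[
\norm{\Delta_y}\ge n^{-C}g\,(r+g)\quad\text{if }g\le1,
\qquad
\norm{\Delta_y}\ge c\,g\quad\text{if }g\ge1 .
\]
\item For every algorithm that makes at most $2^nr^{-2}$ queries, the output $z$ satisfies $\norm{\nabla F(z)}>n^{-C}$ with probability at least $\frac34$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:family}. The instance has the form
\[
F(x,(s,u))=f(x,u)+s\sqrt{s^2+h(x,u)},\qquad h\ge0 .
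\]
The second term makes the max-player residual comparable to $\sqrt{s^2+h}$, so that we can prescribe the geometry of the gap through $h$. The function $f$ is essentially a tangent plane of a hard function of $x$, taken at a base point encoded in $u$. Its slope stays away from zero even when the base point is wrong.

The hard function has about $2^n$ steps of length $r$. Its gradient must be nearly bounded, which we achieve by arranging the steps in a binary tree. Using a leaf of the tree requires opening a gate, and each gate lies behind a chain of length $r^{-2}$. If a needed gate is closed, the Brouwer field is switched on.

\appendix

\section{Proofs of the complexity theorems}

\subsection{Proofs of Theorems~\ref{thm:transfer} and~\ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Since $P_{\rho_c}\le P_\rho$, we have $z\in\K$ and $(\rho-\rho_c)\G(z)\le\Delta$. Put $a:=\norm{w-y}$. By Lemma~\ref{lem:gap},
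\begin{equation}
\norm{\nabla_yF(x,w)}^2=4L^2a^2\le8L\,\G(z)\le\eta^2,
\label{eq:band}
\end{equation}
so Assumption~\ref{ass:holder} applies at $z$.

Suppose that $a\ge\epsilon/(4\rho L)$. Then
\[
\rho\norm{\Delta_y}\le\norm{\nabla_yF(z)}+\norm{\nabla_yP_\rho(z)}\le4La,
\]
and therefore $a\le\kappa(4La/\rho)^\theta$. This means $\rho^\theta a^{1-\theta}\le\kappa(4L)^\theta$. Inserting the lower bound on $a$ gives $\rho^{2\theta-1}\le4L\kappa\,\epsilon^{\theta-1}$, which contradicts $\rho\ge\bar\rho$.

Hence $a<\epsilon/(4\rho L)$. It follows that $\norm{\nabla_yF(z)}\le3\epsilon/(4\rho)$ and
\[
\norm{\nabla_xF(z)}\le\norm{\nabla_xP_\rho(z)}+\rho La\le\frac{\epsilon}{4\rho}+\frac\epsilon4 .
\]
The sum is at most $\epsilon$ because $\rho\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\rho=\bar\rho$ and $\epsilon'=\epsilon/(4\rho)$. At $z^k$, approximate $w$ to within $\epsilon'/(4\rho L)$. This gives a vector $\tilde g$ with $\norm{\tilde g-\nabla P_\rho(z^k)}\le\epsilon'/4$. Stop if $\norm{\tilde g}\le3\epsilon'/4$, and otherwise set $z^{k+1}=z^k-\tilde g/(5\rho L)$.

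In the second case $\ip{\nabla P_\rho(z^k)}{\tilde g}\ge\frac23\norm{\tilde g}^2$, so $P_\rho$ decreases by at least $\norm{\tilde g}^2/(30\rho L)$. All iterates therefore satisfy $P_\rho\le C_0$, and the method stops after $O(1+\rho^3L\Delta/\epsilon^2)$ iterations. Theorem~\ref{thm:transfer} applies to the last iterate.

The proximal subproblem is $3L$-smooth and $L$-strongly concave, and $\norm{w-y}\le\eta/(2L)$ by \eqref{eq:band}. Gradient ascent from $y$ thus reaches the required accuracy in $O(\log(2+\rho\eta/\epsilon))$ steps.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:threshold}}\label{app:scaling}

Let $c,C,F$ be as in Theorem~\ref{thm:family}. For $\Lg\ge n^C$, put $G:=\Lg\epsilon$ and replace $F$ by $z\mapsto\frac{5G^2}{L}F\bigl(\frac{L}{5G}z\bigr)$. The new function is $L$-smooth, gradients are multiplied by $G$, and $P_\rho$ is multiplied by $5G^2/L$. By (iii), $2^nr^{-2}$ queries do not suffice to reach \eqref{eq:gs}. By (i), Assumption~\ref{ass:level} holds with $z^0=0$ and $C_0=F(0)$, provided that
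\begin{equation}
\max\{1,2^nr\}\le L\Delta/(5G^2).
\label{eq:gapcond}
\end{equation}
Since $\norm{w-y}=g/(2L)$, Assumption~\ref{ass:holder} holds if $\norm{\Delta_y}^\theta\ge g/(L\kappa)$ whenever $g\le\eta$. For $G\le g\le\eta$, property (ii) gives
$\norm{\Delta_y}^\theta\ge c\,g/\eta^{1-\theta}\ge g/(L\kappa)$.
For $g\le G$ it gives
\begin{equation}
\norm{\Delta_y}^\theta\ge(g/\Lg)^\theta\,(r+g/G)^\theta .
\label{eq:scaled}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\Lg$ as in the statement and $r:=\Lg^{1/(2\theta-1)}/K_\epsilon\le1$. The right side of \eqref{eq:gapcond} is at least $4$, so the largest $n$ that satisfies \eqref{eq:gapcond} is at least $2$. It also satisfies $2^n\le K_\epsilon L\Delta/\epsilon^2$, and hence $n^C\le\Lg$. The right side of \eqref{eq:scaled} is at least
\[
(g/\Lg)^\theta\,r^{2\theta-1}(g/G)^{1-\theta}=\frac{g\,r^{2\theta-1}}{\Lg\,\epsilon^{1-\theta}}=\frac g{L\kappa}.
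\]
The instances thus belong to the class, and $\Comp(\epsilon)\ge2^nr^{-2}\ge L\Delta/(10G^2r^3)$. This is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Take $n=2$, $\Lg=2^C$ and any $r\le\frac14$. Let the constant in the statement be $\min\{c,1/(5\Lg^2)\}$. Then \eqref{eq:gapcond} holds. Since $\theta\le1-\theta$ and $g\le G$, the right side of \eqref{eq:scaled} is at least
\[
(g/\Lg)^\theta(g/G)^{1-\theta}=\frac{g}{\Lg\,\epsilon^{1-\theta}}\ge\frac g{L\kappa}.
\]
Hence $\Comp(\epsilon)\ge4r^{-2}$ for every $r\le\frac14$. By (i), these instances have exact stationary points.
\end{proof}

\section{Proof of Theorem~\ref{thm:family}}\label{app:family}

We write $a\lesssim b$ if $a\le n^{C}b$ for an absolute constant $C$. Since $n\ge2$, this notation absorbs absolute constants. The construction uses a weight $\delta$, a negative power of $n$ that is chosen last. No implied constant depends on $\delta$, $r$, the dimension or the hidden vectors.

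Fix a smooth nondecreasing $\alpha$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\alpha'>0$ on $(0,1)$. Put $\alpha_{a,b}(t):=\alpha\bigl(\frac{t-a}{b-a}\bigr)$. Fix a smooth nondecreasing $\beta:\R\to[0,1]$ with $\beta(t)=(t+2)/5$ on $[-1,2]$ and with $\beta'$ compactly supported. Fix a smooth $\varrho$ with $0\le\varrho'\le1$, $\varrho(t)=t$ on $[0,1]$, and $\varrho=2$ on $[3,\infty)$. For vectors $v$ define
\[
\Pi_R(v):=R\,\varrho\Bigl(\frac{\norm v}R\Bigr)\frac v{\norm v},\qquad
\varphi(v):=\int_0^{\norm v}\varrho,\qquad
\chi(v):=1-\alpha_{1,2}(\norm v),\qquad
\hat v:=\chi(v)\,v .
\]
Thus $\Pi_R$ is the identity on the ball of radius $R$, $\norm{\Pi_R(v)}\le2R$, $\nabla\varphi=\Pi_1$ and $\norm{\hat v}\le2$.

All vector blocks lie in $\R^J$, for a large $J$. The \emph{hidden vectors} $U_i,U_{i,j},U_i',V_j$ introduced below form a uniformly random orthonormal family in $\R^J$. Only Appendix~\ref{app:hide} uses their randomness.

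\subsection{Prescribing the residual}

\begin{lemma}\label{lem:device}
There is an absolute $c_0\in(0,\frac1{100}]$ with the following property. Let $f(x,u)$ and $h(x,u)\ge0$ have $\frac12c_0^2$-Lipschitz gradients, and suppose that $\norm{\nabla_uf}\le c_0\sqrt h$. Then $F(x,(s,u)):=f+s\sqrt{s^2+h}$ has a $5$-Lipschitz gradient, and $\partial_sF\ge\sqrt{s^2+h}$.

Moreover, take $L=5$, fix $x$, and write $w(x,y)=(s,u)$, $y=(s',u')$ and $g=\norm{\nabla_yF(x,w)}$. Then
\begin{equation}
\norm{u-u'}\le\norm{\nabla_uh(u)}+\norm{\nabla_uf(u)},
\label{eq:step}
\end{equation}
and at least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\norm{\Delta_y}\ge c_0g/3$;
\item $g\le6\sqrt{h(u)}$, and for some $\mu_1\in[\frac1{60},\frac12]$ and $\mu_2\in[0,\frac12]$ the $u$-block of $\Delta_y$ is
\begin{equation}
\Delta_u=\mu_1\nabla_uh(u)+\mu_2\nabla_uh(u')+\nabla_uf(u)-\nabla_uf(u').
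\label{eq:Du}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We use repeatedly that a nonnegative function $k$ with an $L'$-Lipschitz gradient satisfies $\norm{\nabla k}^2\le2L'k$. In particular $\norm{\nabla h}\le c_0\sqrt h$.

Let $\sigma:=\sqrt{s^2+h}$. The gradient of $\sigma^2$ is $2$-Lipschitz, so $\sigma$ is $1$-Lipschitz and $\norm{\nabla^2\sigma}\le2/\sigma$ almost everywhere on $\{\sigma>0\}$. There, the Hessian of $s\sigma$ has norm at most $4$. On $\{\sigma=0\}$ the gradient of $s\sigma$ exists and vanishes, and everywhere it has norm at most $2\sigma$. Hence this gradient is $4$-Lipschitz, and $\nabla F$ is $5$-Lipschitz.

With $\tau:=\sqrt h$, we have
\[
\partial_sF=\psi(s,\tau):=\frac{2s^2+\tau^2}{\sqrt{s^2+\tau^2}}\in[\sigma,2\sigma],
\qquad
\nabla_uF=\frac s{2\sigma}\nabla_uh+\nabla_uf .
\]
Let $\sigma,\tau$ denote the values at $w$, and $\sigma',\tau'$ the values at $y$. Then $g\le3\sigma$. The identity $y=w-\nabla_yF(x,w)/10$ gives \eqref{eq:step}, as well as $s'=s-\psi(s,\tau)/10$ and $|\tau'-\tau|\le c_0\sigma$. If (a) fails, then $\sigma>0$ and $|\psi(s,\tau)-\psi(s',\tau')|\le c_0\sigma$.

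The function $\psi$ is continuous, positively homogeneous, even in $s$ and strictly increasing in $|s|$. Normalize $\sigma=1$. In the limiting case $c_0=0$, the last three relations force $s'=-s$, and so $s=\psi(s,\tau)/20\in[\frac1{20},\frac1{10}]$. By compactness, for a small absolute $c_0$ they force $\sigma/30\le s\le\sigma/2$ and $s'<0$. Then $\tau\ge\sigma/2$, and (b) holds with $\mu_1=s/(2\sigma)$ and $\mu_2=-s'/(2\sigma')$.
\end{proof}

\subsection{The outer chain}

Take a complete binary tree whose leaves have level $0$ and whose root has level $n$. Number its nodes $1,\dots,T$ in post-order: left subtree, right subtree, root. Let $\ell(i)$ be the level of node $i$. For a node $i$ of level $\ell$ and $\xi\in\R^T$, define
\[
Q_i:=\bigl(1-\alpha_{2,3}(\xi_i)\bigr)I_i+(2\ell+1)2^\ell\alpha_{2,3}(\xi_i)+2^\ell\alpha_{1,6}(\xi_i).
\]
Here $I_i:=\beta(\xi_i)$ if $i$ is a leaf. If $i$ has left child $j$ and right child $k$, then
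\[
I_i:=Q_j+\alpha_{4,5}(\xi_j)\bigl[Q_k+2^\ell\alpha_{4,5}(\xi_k)\beta(\xi_i)\bigr].
\]
Let $Q:=Q_T$.

\begin{lemma}\label{lem:tree}
\begin{enumerate}[label=(\alph*)]
\item $0\le Q\lesssim2^n$, and $Q$ is nondecreasing in each coordinate.
\item Near any point, $Q$ depends on at most $2n+1$ coordinates. Every partial derivative of order at most four that involves $\xi_i$ is $\lesssim2^{\ell(i)}$ in absolute value.
\item If $\xi_T<5$, there is a node $i$ with $\xi_i<5$ such that $\xi_i<-1$ or $\partial_iQ\ge c_22^{\ell(i)}$. Here $c_2>0$ is absolute.
\item If $\xi_i<1$ for all $i\ge j$, then $Q(\xi)=Q(\xi_1,\dots,\xi_j,0,\dots,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Induction gives $0\le I_i\le(2\ell+1)2^\ell$ and $0\le Q_i\le(2\ell+2)2^\ell$. Monotonicity follows by induction from the bound on $I_i$.

(b) Near a point with $\xi_j<4$, we have $I_i=Q_j$. Near a point with $\xi_j>3$, the function $Q_j$ depends only on $\xi_j$. So each level adds at most two coordinates.

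Unrolling the recursion writes $Q$ as a sum of three products for each node $k$. Each product has a coefficient $\lesssim2^{\ell(k)}$ and $O(n)$ one-variable factors with values in $[0,1]$. These factors involve only $k$, its children, its ancestors, and the left siblings of $k$ and of its ancestors. Thus $\xi_i$ occurs only if $k$ lies in the subtree of the parent of $i$ (the whole tree if $i=T$). The coefficients of these products sum to $\lesssim2^{\ell(i)}$.

(c) We prove the claim for every $Q_i$ with $\xi_i<5$, by induction on the level $\ell$. If $\xi_i\ge2$, then $\partial_iQ_i\ge2^\ell\min_{[2,5]}\alpha_{1,6}'$. Now let $\xi_i<2$, so that $Q_i=I_i+2^\ell\alpha_{1,6}(\xi_i)$ nearby. If $\xi_j<5$, then $\nabla Q_i\ge\nabla Q_j$ coordinatewise, and we use the claim for $j$. If $\xi_j\ge5>\xi_k$, then $\nabla Q_i\ge\nabla Q_k$, and we use the claim for $k$. In the remaining case, and if $i$ is a leaf, $\partial_iQ_i\ge2^\ell\beta'(\xi_i)$. This equals $2^\ell/5$ unless $\xi_i<-1$.

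(d) A coordinate $\xi_i<1$ affects $Q$ only through $\beta(\xi_i)$. For $i>1$, this term carries the factor $\alpha_{4,5}(\xi_{i-1})$. Indeed, if $i$ is not a leaf, then $i-1$ is its right child. If $i$ is a leaf, it is the first node in the subtree of some right child, and $i-1$ is the left sibling of that child.
\end{proof}

Let $\I:=\{*,0,1,\dots,n\}$. Put $\lambda_*:=r$ and $\lambda_\ell:=2^\ell r$ for $0\le\ell\le n$. For $v=(v_\ell)_{\ell\in\I}$, define
\[
\xi_i(v):=\vartheta^{-2}\ip{U_i}{\hat v_{\ell(i)}},\qquad
\Psi(v):=-r\vartheta^3Q(\xi(v)),\qquad
\Phi(v):=\sum_{\ell\in\I}\lambda_\ell\varphi(v_\ell)+\Psi(v).
\]
Write $D_\ell$ for the derivative in $v_\ell$. By Lemma~\ref{lem:tree}(b), $\norm{D_\ell\Psi}\lesssim\vartheta\lambda_\ell$ uniformly in $\vartheta$. We fix $\vartheta$ as a negative power of $n$ such that $\norm{D_\ell\Psi}\le\lambda_\ell/2$ and $\vartheta\le\min\{c_2,1\}/6$. The same lemma then gives:
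\begin{equation}
\begin{gathered}
\text{every derivative of $\Psi$ of order at most four that includes $D_\ell$}\\
\text{has norm $\lesssim\lambda_\ell$, and vanishes if $\norm{v_\ell}\ge2$.}
\end{gathered}
\label{eq:Psi}
\end{equation}
We also have
\begin{equation}
\xi_T(v)<5\quad\Longrightarrow\quad\norm{D_\ell\Phi(v)}\ge\vartheta^2\lambda_\ell\ \text{ for some }\ell\in\{0,\dots,n\}.
\label{eq:Phi}
\end{equation}
Indeed, if $\norm{v_\ell}\ge1$ for such an $\ell$, then $\norm{D_\ell\Phi}\ge\lambda_\ell/2$. Otherwise take $i$ from Lemma~\ref{lem:tree}(c) and $\ell=\ell(i)$. Then
$\ip{U_i}{D_\ell\Phi}/\lambda_\ell=\vartheta^2\xi_i-\vartheta2^{-\ell}\partial_iQ\le-\vartheta^2$.

\subsection{The Brouwer field}

The length $M$ of this chain is fixed in Appendix~\ref{app:hide}. For $v\in\R^J$, put $\zeta_j:=80\ip{V_j}{\hat v}$ for $1\le j\le M$, with $\zeta_0:=3$ and $\zeta_j:=0$ for $j>M$. Define
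\[
\Gamma(v):=\frac{\chi(v)}{20}\sum_{j=1}^M\Gamma_jV_j,\qquad
\Gamma_j:=\bigl[\alpha_{1,2}(\zeta_{j+1})+\alpha_{2,3}(\zeta_{j-1})\bigr]\Bigl[1-\alpha\Bigl(\sum_{k\ge j+3}\alpha_{1,2}(\zeta_k)\Bigr)\Bigr].
\]

\begin{lemma}\label{lem:brouwer}
We have $\norm{\Gamma}\le\frac12$, and the first two derivatives of $\Gamma$ are bounded by an absolute constant. If $\zeta_M\le1$, then $\norm{\Pi_1(v)-\Gamma(v)}\ge\frac1{80}$.
\end{lemma}

\begin{proof}
Let $j_0$ be the first index whose second bracket is positive. Then $\sum_{k\ge j_0+3}\alpha_{1,2}(\zeta_k)<1$, so
$\sum_j\Gamma_j\le2\sum_{k\ge j_0-1}\alpha_{1,2}(\zeta_k)\le10$.
This bounds $\norm\Gamma$. At most $160^2$ indices $k\ge1$ have $\zeta_k\ge1$. Locally, therefore, only boundedly many $\Gamma_j$ are nonzero, and they depend on boundedly many $\zeta_k$. This bounds the derivatives.

The last claim is clear if $\norm v\ge1$. If it fails at a point with $\norm v<1$, then $|\zeta_i-4\Gamma_i|<1$ for $1\le i\le M$. Let $j\in\{0,\dots,M-1\}$ be the last index with $\zeta_j>1$. For $\max\{1,j-2\}\le i\le M$ the second bracket equals $1$, and hence
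\[
\zeta_{i-1}\ge3\ \text{ or }\ \zeta_{i+1}\ge2\quad\Longrightarrow\quad\Gamma_i\ge1\quad\Longrightarrow\quad\zeta_i>3 .
\]
If $j\le2$, we apply this repeatedly from $\zeta_0=3$ and obtain $\zeta_{j+1}>3$. If $j\ge3$, then $\zeta_j>1$ gives $\Gamma_j>0$, so $\zeta_{j-1}>2$. Thus $\zeta_{j-2}>3$, and again $\zeta_{j+1}>3$. Both cases contradict the choice of $j$.
\end{proof}

\subsection{Definition of the instance}

\paragraph{Variables.}
The min-player controls $x=(x_\ell)_{\ell\in\I}$. Put
\[
E_\ell:=\max\{1,\lambda_\ell\},\quad
\bar x_\ell:=\Pi_{4E_\ell}(x_\ell),\quad
v_\ell^*:=\Pi_4(\bar x_\ell/\lambda_\ell),\quad
R_\ell:=\sqrt{\lambda_\ell^2+\norm{\bar x_\ell}^2}.
\]
Then $\norm{v_\ell^*}\le8$ and $r\le R_\ell\le9E_\ell$. Call $\ell$ \emph{fine} if $\lambda_\ell\le1$, and \emph{coarse} otherwise. The indices $*$ and $0$ are fine. The max-player controls $y=(s,u)$, where $u$ consists of the blocks $v_\ell$ for fine $\ell$ and one further block $q$. For coarse $\ell$ we set $v_\ell:=v_\ell^*$. Put $d_\ell:=\norm{v_\ell-v_\ell^*}$.

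\paragraph{Gates.}
Let $N:=\lceil r^{-2}\rceil$, $\Lambda:=2^{n+2}/(\delta r)$ and $\bar q:=\Pi_{2\Lambda}(q)$. Each leaf $i$ has chain coordinates $q_{i,j}:=r^{-2}\ip{U_{i,j}}{\bar q}$ for $1\le j\le2N$, and a gate coordinate $\gamma_i:=\ip{U_i'}{\bar q}$. With $q_{i,0}:=2$, define
\[
\phi_i:=\frac1{2N}\sum_{j=1}^{2N}\alpha_{1,2}(q_{i,j-1})\beta(q_{i,j}),\qquad
\Theta_i:=\frac18\phi_i+\frac54\,\alpha_{\frac12,\frac45}(\phi_i)\,\beta(\gamma_i).
\]
The function $\Theta_i\ge0$ is nondecreasing in each of these $2N+1$ coordinates. It is at least $1$ if they are all at least $2$, and at most $\frac78$ if $\gamma_i\le1$. The following sum over the leaves detects a gate that is needed but not open:
\[
b:=\sum_{i}\alpha_{\frac12,1}(\xi_i(v))\bigl(1-\alpha_{\frac12,1}(\gamma_i)\bigr).
\]

\paragraph{The residual.}
Let $H:=\sum_{\ell\in\I}H_\ell+\sum_{\text{leaves }i}H_i'$ and $t:=\sqrt H$, where
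\[
H_\ell:=R_\ell^2\frac{d_\ell^2}{1+d_\ell^2},\qquad
H_i':=r^2\Bigl(\alpha_{\frac18,\frac14}(\xi_i(v^*))-\Theta_i\Bigr)_+^2 .
\]
With $U$ ranging over all the vectors $U_{i,j}$ and $U_i'$, define the walls
\[
B:=\sum_{\ell\text{ fine}}(\norm{v_\ell}-9)_+^2+(\norm q-\Lambda)_+^2+B_-,\qquad
B_-:=\sum_U\bigl(-\ip U{\bar q}-r^2/2\bigr)_+^2 .
\]

\paragraph{The objective.}
For a function $k(v)$, its tangent plane at $v$, evaluated at the rescaled point $\bar x$, is
\[
\T k:=k(v)+\sum_{\ell\in\I}\lambda_\ell^{-1}\ip{D_\ell k(v)}{\pi_\ell},\qquad\pi_\ell:=\bar x_\ell-\lambda_\ell v_\ell .
\]
Let $\Psi^\circ$ be $\Psi$ with the block $v_0$ replaced by zero. Define
\[
S:=\T\Phi-\alpha_{\frac12,1}(b)\,\T(\Psi-\Psi^\circ)-\alpha_{0,\frac12}(b)\ip{\Gamma(v_*)}{\bar x_*}+\sum_{\ell\in\I}(\norm{x_\ell}-3E_\ell)_+^2 .
\]
Finally, with a small absolute constant $c_1\in(0,1]$, set
\[
f:=\delta S,\qquad h:=c_1B+\delta H,\qquad F:=f+s\sqrt{s^2+h}.
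\]

\subsection{Smoothness and property (i)}

\begin{lemma}\label{lem:H}
\begin{enumerate}[label=(\alph*)]
\item Near any point, $H$ has $\lesssim1$ nonzero summands. We have $t\lesssim1$ and $\norm{\nabla H}\lesssim t$, and the Lipschitz constants of $\nabla H$ and $t$ are $\lesssim1$.
\item The first two derivatives of $b$ are $\lesssim1$. If $b>0$, then $t\gtrsim r$.
\item $\nabla B$ has an absolute Lipschitz constant, and $\norm{\nabla B}\ge\frac12\sqrt B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For coarse $\ell$, $H_\ell=0$. For fine $\ell$, the first and second derivatives of $v_\ell^*$ are $O(R_\ell^{-1})$ and $O(R_\ell^{-2})$, and those of $R_\ell^2$ are $O(R_\ell)$ and $O(1)$. Since $R_\ell\le9$, the function $H_\ell$ and its Hessian are $O(1)$.

Because $\norm{\hat v_0}\le2$, at most $256\vartheta^{-4}$ leaves have $\xi_i(v)\ge\frac18$, and the same holds at $v^*$. This bounds the number of summands. The Hessian of $\phi_i$ in the coordinates $q_{i,j}$ is tridiagonal. Hence $\norm{\nabla\Theta_i}=O(r^{-1})$ and $\norm{\nabla^2\Theta_i}=O(r^{-2})$. The first and second $x$-derivatives of $\xi_i(v^*)$ are $\lesssim r^{-1}$ and $\lesssim r^{-2}$. So $H_i'\le r^2$, and $\nabla H_i'$ has Lipschitz constant $\lesssim1$. The remaining claims follow from $H\ge0$.

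(b) The derivative bound follows from the same count of leaves. If $b>0$, some leaf has $\xi_i(v)>\frac12$ and $\gamma_i<1$. If $\xi_i(v^*)\ge\frac14$, then $H_i'\ge r^2/64$. Otherwise $d_0\gtrsim1$, and $H_0\gtrsim r^2$.

(c) As a function of $\bar q$, the term $B_-$ has a $2$-Lipschitz gradient of norm at most $8\Lambda$. The second derivative of $\Pi_{2\Lambda}$ is $O(1/\Lambda)$, so the first claim follows.

We check the second claim block by block. It is clear for the blocks $v_\ell$. In the block $q$, the term $B_-$ is nondecreasing along rays from the origin. If $\norm q\le2\Lambda$, the gradients of $(\norm q-\Lambda)_+^2$ and $B_-$ therefore have a nonnegative inner product, and the squared norm of each is four times the value of its term. If $\norm q\ge2\Lambda$, the radial derivative is at least $\norm q$, while the two terms sum to at most $2\norm q^2$.
\end{proof}

In the next lemma we differentiate $S$ as a function of independent variables $x,v,q$, and only then substitute $v_\ell=v_\ell^*$ for coarse $\ell$. We write $\partial_xS$ for the resulting $x$-derivative and $D_q$ for the derivative in $q$, and we put $R_q:=r$.

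\begin{lemma}\label{lem:S}
For $j,m\in\I\cup\{q\}$,
\begin{equation}
\norm{D_mS}\lesssim t,\qquad\norm{D_jD_mS}\lesssim R_m+t .
\label{eq:S}
\end{equation}
As a function of $(x,u)$, $S$ has a gradient with Lipschitz constant $\lesssim1$. Moreover, $S$ differs from $\sum_\ell(\norm{x_\ell}-3E_\ell)_+^2$ by $\lesssim E_n$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}
\norm{v_\ell}\le3\quad\Longrightarrow\quad\norm{\pi_\ell}\le4R_\ell d_\ell\lesssim t .
\label{eq:pi}
\end{equation}
If $\norm{\bar x_\ell}\le4\lambda_\ell$, then $\norm{\pi_\ell}=\lambda_\ell d_\ell$. Otherwise $\norm{v_\ell^*}\ge4$, so $d_\ell\ge1$, while $\norm{\pi_\ell}\le4R_\ell$. The last inequality in \eqref{eq:pi} holds because $d_\ell\le11$.

For any smooth $k(v)$,
\[
D_m\T k=\sum_\ell\lambda_\ell^{-1}D_mD_\ell k\,[\pi_\ell],\qquad
D_jD_m\T k=\sum_\ell\lambda_\ell^{-1}D_jD_mD_\ell k\,[\pi_\ell]-D_jD_mk .
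\]
By \eqref{eq:Psi} and \eqref{eq:pi}, $\T\Psi$ satisfies the bounds \eqref{eq:S}. So does $\T(\lambda_\ell\varphi(v_\ell))$ when $\norm{v_\ell}\le3$.

When $\norm{v_\ell}>3$, the latter function equals $2\ip{v_\ell/\norm{v_\ell}}{\bar x_\ell}$ plus a constant. It involves only the block $\ell$, and its second derivative is $O(R_\ell)$. Its first derivative is bounded by the norm of the component of $\bar x_\ell$ orthogonal to $v_\ell$. Since $\bar x_\ell$ is $v_\ell^*$ times a number in $[0,R_\ell]$, that norm is at most $R_\ell\min\{8,d_\ell\}\lesssim t$.

Now consider the two terms that involve $b$. Where $b=0$, they vanish together with their derivatives. Where $b>0$, we have $r\lesssim t$. All derivatives of $\Psi-\Psi^\circ$ of orders zero to three are $\lesssim r$. For those that include $D_0$, this is \eqref{eq:Psi}. For the others, it follows by integrating \eqref{eq:Psi} along the segment from $0$ to $v_0$. Together with \eqref{eq:pi}, this shows that $\T(\Psi-\Psi^\circ)$ and its first two $v$-derivatives are $\lesssim r+t$. The same holds for $\ip{\Gamma(v_*)}{\bar x_*}$, because $\norm{\bar x_*}\le2r+\norm{\pi_*}$ on the support of $\Gamma$. Lemma~\ref{lem:H}(b) and the product rule complete the proof of \eqref{eq:S}.

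Finally, we can write
\[
S=A(v,q)+\sum_\ell\ip{A_\ell(v,q)}{\bar x_\ell}+\sum_\ell(\norm{x_\ell}-3E_\ell)_+^2,
\]
where $|A|\lesssim\lambda_n$, and each $A_\ell$ and its first derivative are $\lesssim1$. This proves the last claim, and shows that $\partial_xS$ has Lipschitz constant $\lesssim1$. For coarse $m$, the first two derivatives of $v_m^*$ are $O(1/E_m)$. For all $m\in\I$ we have $R_m+t\lesssim E_m$, and $R_q+t\lesssim1$. The chain rule and \eqref{eq:S} now bound the Lipschitz constant of the full gradient.
\end{proof}

Fix $c_1$ so that $\nabla(c_1B)$ is $\frac14c_0^2$-Lipschitz. For small $\delta$, Lemmas~\ref{lem:H} and~\ref{lem:S} show that $f$ and $h$ satisfy the hypotheses of Lemma~\ref{lem:device}; note that $\norm{\nabla_uf}\lesssim\delta t\le\sqrt{\delta h}$. Thus $F$ is $5$-smooth, and $\nabla_yF=0$ wherever $s=h=0$. This includes the origin.

By Lemma~\ref{lem:gap}(ii), $\G\ge(s^2+h)/30$. Therefore
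\[
P_{60}\ge\delta S+s^2+h .
\]
The right side is coercive. For small $\delta$, Lemma~\ref{lem:S} also gives $F(0)-\inf P_{60}\le E_n=\max\{1,2^nr\}$.

To find a zero of $\nabla F$, let $q^*$ be the shortest vector whose chain and gate coordinates all equal $2$. Then $\norm{q^*}^2\le20\cdot2^n\le\Lambda^2$. Let $y^*(x)$ be given by $s=0$, $v=v^*$ and $q=q^*$. At these points $h=0$, so $\nabla_yF(x,y^*(x))=0$ for all $x$. The function $x\mapsto F(x,y^*(x))$ is $C^1$ and coercive, and $\nabla F(x,y^*(x))=0$ at any of its minimizers. This proves (i).

\subsection{Property (ii)}

Fix $x$ and use the notation of Lemma~\ref{lem:device}. Gradients are taken in $u$, and unprimed quantities are evaluated at $u$. Alternative (a) of that lemma implies (ii), so assume alternative (b). Fix a number $1\le Z\lesssim1$ such that $\norm{\nabla H}+\norm{\nabla S}\le Zt$ everywhere.

\paragraph{Case 1: $c_1\sqrt B\ge4\delta Zt$.}
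By Lemma~\ref{lem:H}(c), $\norm{\nabla h}\ge c_1\sqrt B/4\ge\norm{\nabla f}$. So \eqref{eq:step} gives $\norm{u-u'}\le2\norm{\nabla h}$, and \eqref{eq:Du} gives
\[
\norm{\Delta_u}\ge\Bigl(\frac1{60}-2c_0^2\Bigr)\norm{\nabla h}\ge\frac{c_1\sqrt B}{480}.
\]
In this case $h\le2B/\delta$. Hence $\norm{\Delta_u}\gtrsim\sqrt\delta\,g$, which suffices when $g\le1$.

If $g\ge1$, then $h\ge\frac1{36}$. Since $t\lesssim1$, for small $\delta$ this implies $c_1B\ge h/2$, and also that Case~1 applies. Then $\norm{\Delta_u}\ge cg$ with an absolute $c>0$. This proves the second inequality in (ii).

\paragraph{Case 2: $c_1\sqrt B<4\delta Zt$.}
Now $\sqrt B\lesssim\delta t$ and $\norm{u-u'}\lesssim\delta t$. For small $\delta$, we have $g\le t$, and $\sqrt H\le2t$ on the segment $[u,u']$. By Lemma~\ref{lem:H}(a), some summand of $H$ is $\gtrsim t^2$. Let $m=\ell$ if this summand is $H_\ell$, and $m=q$ if it is $H_i'$. In both cases $t\lesssim R_m$, so \eqref{eq:S} gives
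\[
\norm{D_mf(u)-D_mf(u')}\lesssim\delta^2R_mt .
\]
We will find a unit vector $e$ in the block $m$ such that
\begin{equation}
\ip{\nabla h(u)}e\gtrsim\delta R_mt,\qquad-\ip{\nabla h(u')}e\lesssim\delta^2R_mt .
\label{eq:test}
\end{equation}
For small $\delta$, \eqref{eq:Du} then yields
\[
\norm{\Delta_u}\gtrsim\delta R_mt\gtrsim\delta(r+t)t\ge\delta(r+g)g .
\]
Since $\delta$ is a fixed negative power of $n$, this completes the proof of (ii).

\emph{Suppose that the summand is $H_\ell$.} Then $\ell$ is fine, and we take $e=(v_\ell-v_\ell^*)/d_\ell$. We have $R_\ell d_\ell\gtrsim t$ and $R_\ell\le9$, so $\norm{u-u'}\le\min\{1,d_\ell\}$ for small $\delta$. Also $B\le1$, so $d_\ell\le18$.

The only terms of $h$ that depend on $v_\ell$ are $H_\ell$ and one wall. The derivative of $H_\ell$ along $e$ at $u$ equals $2R_\ell^2d_\ell/(1+d_\ell^2)^2\gtrsim R_\ell t$. At $u'$ it has the sign of $\ip{v_\ell'-v_\ell^*}e$, which is nonnegative. The wall is active at $\tilde v\in\{v_\ell,v_\ell'\}$ only if $\norm{\tilde v}\ge9$. Since $\norm{\tilde v-d_\ell e}\le9$, we then have $\ip{\tilde v}e\ge0$, so the wall contributes a nonnegative derivative. This proves \eqref{eq:test}.

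\emph{Suppose that the summand is $H_i'$.} The norms of $q$ and $q'$ exceed $\Lambda$ by $\lesssim\delta t$, so $\Pi_{2\Lambda}$ is the identity near both points. Since $\Theta_i<1$, the list $q_{i,1},\dots,q_{i,2N},\gamma_i$ has a first entry below $2$. Let $U$ be its hidden vector, and take $e=-U$. The derivatives of $H$ and $B_-$ along $e$ are nonnegative at both $u$ and $u'$.

If the entry is at least $-1$, the derivative of $\Theta_i$ along $U$ is at least $\min\{1/(80Nr^2),\frac14\}\ge\frac1{160}$. The derivative of $H_i'$ along $e$ at $u$ is then at least $r\sqrt{H_i'}/80\gtrsim rt$. If the entry is below $-1$, the derivative of $B_-$ along $e$ at $u$ is at least $r^2\gtrsim rt$.

It remains to consider the wall $(\norm q-\Lambda)_+^2$. Since $\ip Uq\le3$ and $\ip U{q'}\le3$, the negative part of its derivative along $e$ is $\lesssim\delta t/\Lambda\le\delta^2rt$ at both points. This proves \eqref{eq:test}.

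\subsection{Property (iii)}\label{app:hide}

\begin{lemma}\label{lem:large}
If $\xi_T(v)<5$ and $\zeta_M(v_*)\le1$, then $\norm{\nabla F}\ge\delta^2$.
\end{lemma}

\begin{proof}
If $t\ge\delta$, then $\partial_sF\ge\sqrt h\ge\delta^{3/2}$. So let $t<\delta$. By Lemma~\ref{lem:H}(a) and \eqref{eq:S},
\[
\norm{\nabla_xF-\delta\,\partial_xS}\lesssim\delta t\le\delta^2 .
\]
It therefore suffices to show that $\norm{\partial_xS}\gtrsim1$.

Suppose that $\norm{x_\ell}>3E_\ell$ for some $\ell$. Then $R_\ell\ge3$, so $d_\ell\le\frac1{10}$. Moreover, $v_\ell^*$ is a positive multiple of $x_\ell$ with norm at least $3$. Hence $\norm{v_\ell}>2$, and $x_\ell$ enters $S$ only through
\[
\ip{\Pi_1(v_\ell)}{\bar x_\ell}+(\norm{x_\ell}-3E_\ell)_+^2 .
\]
Both terms have a nonnegative radial derivative in $x_\ell$. The first derivative is at least $\frac12$ if $\norm{x_\ell}\le4E_\ell$, and the second is at least $2$ otherwise.

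Now suppose that $\norm{x_\ell}\le3E_\ell$ for all $\ell$. If $b\ge\frac12$, the block $*$ of $\partial_xS$ is $\Pi_1(v_*)-\Gamma(v_*)$, and Lemma~\ref{lem:brouwer} applies. If $b<\frac12$, the block $\ell\in\{0,\dots,n\}$ is $D_\ell\Phi/\lambda_\ell$, and \eqref{eq:Phi} applies.
\end{proof}

This is the last requirement on $\delta$, which we now fix.

\paragraph{The order of discovery.}
We give each hidden vector a rank, starting with rank $1$ for $U_1$. Suppose that $U_i$ has rank $k$ and $i<T$. If $i$ is not a leaf, then $U_{i+1}$ has rank $k+1$. If $i$ is a leaf, then $U_{i,j}$ has rank $k+j$, $U_i'$ has rank $k+N+1$, and $U_{i+1}$ has rank $k+N+2$. Let $M$ be the rank of $U_T$, so that $M>2^nN$. The vector $V_j$ has rank $j$.

The vectors $\hat v_\ell$ for $\ell\in\I$, $\widehat{v_0^*}$ and $\bar q$ have norm at most $4\Lambda$. As functions of $z$, they do not depend on the hidden vectors. Let $\Omega_k$ be the open set of points $z$ at which all their inner products with hidden vectors of rank at least $k$ are smaller than $\tau_0:=\min\{r^2/2,\vartheta^2/80\}$ in absolute value. Let $F^{(k)}$ be obtained from $F$ by replacing every hidden vector of rank greater than $k$ by zero.

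\begin{lemma}\label{lem:chain}
For $1\le k\le M$, we have $F=F^{(k)}$ on $\Omega_k$.
\end{lemma}

\begin{proof}
We check that the replacement changes no ingredient of $F$. In $B_-$ and $b$, the coordinates of rank at least $k$ lie in intervals on which the relevant functions are constant. The same is true in each $\Gamma_j$, and $\Gamma_j=0$ for $j>k$. So $B_-$, $b$ and $\Gamma$ are unchanged.

If the leaf vector $U_i$ has rank at least $k$, then $H_i'=0$ before and after the replacement. Otherwise, each $q_{i,j}$ of rank greater than $k$ has $\alpha_{1,2}(q_{i,j-1})=0$, so $\phi_i$ is unchanged. If in addition $U_i'$ has rank greater than $k$, all terms of $\phi_i$ with $j>N$ vanish. Then $\phi_i\le\frac12$, and $\gamma_i$ does not enter $\Theta_i$. So $H_i'$ is unchanged.

Finally, let $j$ be the last node for which $U_j$ has rank at most $k$. If $j=T$, then $\Psi$ and $\Psi^\circ$ are unchanged. If $\xi_j(v)<1$, they are unchanged near $v$ by Lemma~\ref{lem:tree}(d). In the remaining case, $j<T$ and $\xi_j(v)\ge1$. Then $U_j$ has rank less than $k$, while $U_{j+1}$ has rank greater than $k$. So $j$ is a leaf and $U_j'$ has rank at least $k$. Hence $\gamma_j<\frac12$ and $b\ge1$. The terms $\T\Psi$ in $S$ then cancel, and only $\T\Psi^\circ$ remains. In $\Psi^\circ$ the coordinate $\xi_j$ is zero, so Lemma~\ref{lem:tree}(d) applies again.
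\end{proof}

Fix an algorithm and its random seed, and count its output as one further query. Consider an auxiliary run in which the $k$-th query $z^k$ is answered using $F^{(k)}$. Then $z^k$ depends only on the hidden vectors of rank less than $k$. Conditionally on these, each remaining hidden vector is uniform on the unit sphere of a subspace of dimension at least $J-M'$, where $M'$ is the total number of hidden vectors.

By Chebyshev's inequality, each inner product in the definition of $\Omega_k$ reaches $\tau_0$ in absolute value with probability at most $16\Lambda^2/(\tau_0^2(J-M'))$. Choose $J$ large in terms of $n$ and $r$. A union bound then shows that, with probability at least $\frac34$, we have $z^k\in\Omega_k$ for all $k\le M$.

On this event, Lemma~\ref{lem:chain} and induction on $k$ show that the auxiliary run coincides with the true run. Each $\Omega_k$ with $k\le M$ is contained in $\Omega_M$, where $\xi_T<5$ and $\zeta_M\le1$. By Lemma~\ref{lem:large}, $\norm{\nabla F(z^k)}\ge\delta^2$ for all $k\le M$. Since $M\ge2^nr^{-2}+1$ and $\delta$ is a fixed negative power of $n$, averaging over the seed proves (iii). \qed

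\end{document}
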